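# A rank threshold for local solutions of bilinear fractional problems

Claude

*Autonomous unpublished manuscript*

**Abstract** : We study the minimization of a ratio of two bilinear functions, with positive denominator, over a product of two rational polytopes. Call rank of the problem the largest rank in the pencil of its two coupling matrices. When the rank is at most one, we compute an exact local minimum in polynomial time. For every fixed pair of matrices of rank at least two, the other variables entering linearly, we prove that finding a local minimum is PLS-complete and that finding a stationary couple is CLS-hard. Both hardness results also hold for the minimization over a polytope of a linear function minus two squares, or of a product of three positive affine functions.

## 1 Introduction

Cutting plane methods for nonconvex problems alternate between a local search and a cut. Konno [15] (1976) introduced this scheme for bilinear problems, and Malivert [18] (1998) carried it over to bilinear fractional objectives. Malivert's local phase first finds a *stationary couple*, in which each of the two blocks of variables is optimal for the other, and then improves it to a local minimum. He shows that this phase is finite. We ask for which couplings between the blocks it can be done in polynomial time, by any algorithm.

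The natural parameter is the rank of the coupling. Problems of low rank have long been regarded as the manageable part of global optimization; see Yajima & Konno [24] (1991) and Konno, Thach & Tuy [17] (1997). Vavasis [23] (1992) gave a fully polynomial approximation scheme for quadratic problems with a fixed number of negative eigenvalues. Exact global minimization, however, is NP-hard for a linear function minus one square (Pardalos & Vavasis [22], 1991) and for a product of two positive affine functions (Matsui [19], 1996).

For local solutions the relevant classes are PLS, introduced by Johnson, Papadimitriou & Yannakakis [13] (1988), and its subclass CLS, which Fearnley, Goldberg, Hollender & Savani [8] identified with PPAD ∩ PLS. The same authors [9] (2024) proved that finding a Kuhn–Tucker point of a quadratic function on a box is CLS-complete, and Anagnostides, Panageas & Yan [3] (2026) treated bilinear objectives. On a box such results need unbounded rank, since fixed rank allows global minimization in polynomial time [11]. Ahmadi & Zhang [2] (2022) showed that a local minimum of a general quadratic function on a polytope cannot be found in polynomial time unless P = NP. In the other direction, the preprint [25] (2026) computes exact local minima of quadratic problems that become convex when one scalar is fixed. As far as we know, no hardness result was available in fixed rank for stationary couples, for Kuhn–Tucker points, or for local minima of bilinear or concave problems.

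We locate the threshold exactly. Let $C$ and $D$ be the matrices of the bilinear terms in the numerator and the denominator, and put

$$r=\max_{\lambda\in\mathbb R}\ \operatorname{rank}(C-\lambda D).$$

All data are rational, the polyhedra are nonempty and bounded, and the denominator is assumed positive on their product.

**Theorem 1.1**

*(i) For problems with $r\le1$, an exact local minimum can be computed in polynomial time.*

*(ii) Fix any $C,D$ with $r\ge2$. Consider the problems whose bilinear terms are given by $C$ and $D$, any number of further variables entering linearly. In this class, finding a local minimum is PLS-complete and finding a stationary couple is CLS-hard.*

For instance, if the dots stand for affine terms, the objectives

$$\frac{x_1y_1+\cdots}{x_2y_1+\cdots}\qquad\text{and}\qquad\frac{x_1y_1+\cdots}{x_2y_2+\cdots}$$

lie on opposite sides of the threshold. Taking $D=0$ gives the result for bilinear problems of rank two. The obstruction is the presence of two concave directions, and it is not limited to bilinear objectives.

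**Theorem 1.2** *Fix a function $\Phi$ of class $C^3$ near a rational point $x^0\in\mathbb R^k$, with rational gradient and Hessian at $x^0$. Suppose that $\nabla\Phi(x^0)\ne0$ and that the Hessian at $x^0$, restricted to $\nabla\Phi(x^0)^\perp$, has at least two negative eigenvalues. For the minimization of $\Phi(x_1,\dots,x_k)$ over a rational polytope of arbitrary dimension, finding a local minimum is PLS-hard and finding a Kuhn–Tucker point is CLS-hard.*

Both theorems concern exact solutions. The hard instances have exponentially small features, so they do not conflict with the approximation schemes.

The closest analogue is in game theory. Bimatrix games of rank one are solved by a binary search [1], while Mehta [20] used a linear program with two parameters to prove PPAD-hardness in rank three. An optimization problem has a single objective, and the whole difficulty must be placed in one landscape without creating unwanted local solutions.

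Section 2 gives the model and the two known hardness results that we use. Section 3 contains the upper bounds. In Section 4 we build a polytope that reproduces a planar landscape given by a Boolean circuit. Section 5 proves the hardness statements, and Section 6 applies them to classical low rank problems.

## 2 The model

Following [18], we consider

$$(\mathcal P)\qquad\min_{x\in P_1,\ y\in P_2}\ F(x,y)=\frac{\phi(x,y)}{\psi(x,y)}=\frac{{}^tc_1x+{}^tc_2y+{}^txCy+c_0}{{}^td_1x+{}^td_2y+{}^txDy+d_0},$$

where $P_i\subset\mathbb R^{n_i}$ are polytopes given by linear inequalities and $\psi>0$ on $P_1\times P_2$. In Theorem 1.1(ii) the fixed matrices are completed by zeros. We write $|\cdot|$ for the Euclidean norm.

A couple $(\hat x,\hat y)$ is *stationary* if $\hat x$ minimizes $F(\cdot,\hat y)$ on $P_1$ and $\hat y$ minimizes $F(\hat x,\cdot)$ on $P_2$. Its components need not be vertices. Local minima are not required to be strict.

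Put $\lambda=F(\hat x,\hat y)$. The function $G=\phi-\lambda\psi$ has the sign of $F-\lambda$. Hence the couple is stationary, or a local minimum, for $F$ exactly when it is so for $G$. Since $G$ is affine in each block, every local minimum is stationary.

**Proposition 2.1** *From any rational feasible couple one can compute in polynomial time a couple of vertices, joined to it by a feasible path along which $F$ does not increase.*

**Proof** : Replace $x$ by a vertex $x'$ minimizing $F(\cdot,y)$, then $y$ by a vertex minimizing $F(x',\cdot)$. Both problems reduce to linear programming [6]. A linear fractional function with positive denominator is monotone on a segment. ∎

Our reductions start from the following known results.

**(A)** ([21], see also [8]) *The following problem is PLS-complete. Given a Boolean circuit computing $S:\{0,\dots,N\}\to\{0,\dots,N\}$ with $S(0)>0$, find $j$ such that $S(j)>j$ and $S(S(j))\le S(j)$.*

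**(B)** ([8]) *The following problem is CLS-hard. We are given $\delta,L>0$ in binary and a description, which can be evaluated in polynomial time, of a function $h$ on $[0,1]^2$ such that $h$ and $\nabla h$ are $L$-Lipschitz. Find $\xi\in[0,1]^2$ such that, for $i=1,2$,*

$$\xi_i>0\Rightarrow\partial_ih(\xi)\le\delta,\qquad\xi_i<1\Rightarrow\partial_ih(\xi)\ge-\delta .$$

## 3 Computing local minima

Suppose first that $r\le1$. Then $C$, $D$ and $C-D$ all have rank at most one, so $C$ and $D$ have a common left factor or a common right factor. After exchanging $x$ and $y$ if necessary, $Cy$ and $Dy$ depend only on one rational linear form $\ell(y)$. Therefore

$$\gamma(m)=\min\{F(x,y):x\in P_1,\ y\in P_2,\ \ell(y)=m\}$$

is the value of a linear fractional problem. We set $\gamma(m)=+\infty$ when this problem is infeasible.

By Cramer's rule there is an integer $\Delta$ of polynomial length that bounds the absolute value and the denominator of $\ell$ at every vertex of $P_2$.

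**Algorithm 1**

**Step 0** : Choose a couple of vertices $(x,y)$ and integers $j,k$ with $2^j>\Delta+1$ and $3^k>\Delta$. Set $m_0=3^{-k}-2^j$ and $m_1=3^{-k}+2^j$.

**Step 1** : If $m_1-m_0\ge\Delta^{-2}$, set $m=(m_0+m_1)/2$. Otherwise set $m=\ell(y)$.

**Step 2** : If $\gamma(m)<F(x,y)$, apply Proposition 2.1 to a couple attaining $\gamma(m)$, and replace $(x,y)$ by the result.

**Step 3** : If $m_1-m_0<\Delta^{-2}$, stop. Otherwise replace $[m_0,m_1]$ by the half containing $\ell(y)$ and go to Step 1.

**Proposition 3.1** *If $r\le1$, Algorithm 1 stops in polynomial time at a local minimum of $(\mathcal P)$.*

**Proof** : We claim that throughout the algorithm

$$m_0<\ell(y)<m_1,\qquad F(x,y)\le\min\{\gamma(m_0),\gamma(m_1)\}.\tag{3.1}$$

This holds after Step 0. Consider a feasible couple in the open slab $m_0<\ell<m_1$ with value less than $F(x,y)$. By (3.1), the path of Proposition 2.1 issued from it cannot meet the boundary of the slab. Hence Step 2 preserves (3.1), and it ends with $F(x,y)\le\gamma(m)$. The denominator of a midpoint is divisible by $3^k$, so a midpoint is never equal to $\ell(y)$. Thus Step 3 preserves (3.1) as well.

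There are $O(1+\log\Delta)$ iterations when $j$ is minimal. In the last one, $m$ is the only value in $(m_0,m_1)$ that $\ell$ takes at a vertex. If a couple in the slab were better than the final $(x,y)$, its path would end at a couple of vertices with $\ell=m$ and value below $F(x,y)\le\gamma(m)$. This is impossible, so $(x,y)$ minimizes $F$ on the open slab. ∎

This proves Theorem 1.1(i). The next result holds in every rank. It avoids the enumeration of adjacent vertices used in [18], which can be exponential at a degenerate vertex.

**Proposition 3.2** *Given a couple of vertices, one can find in polynomial time either a strictly better couple of vertices or a local minimum. Consequently, finding a local minimum of $(\mathcal P)$ is in PLS.*

**Proof** : Let $\lambda$ be the value of the given couple $(x,y)$ and put $G=\phi-\lambda\psi$. If we meet a feasible point with $G<0$, Proposition 2.1 gives a better couple of vertices. Until then, repeat the following round.

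Minimize $G(\cdot,y)$ on $P_1$, let $X$ be the optimal face, and move $x$ to a relative interior point of $X$. Then minimize $G(x,\cdot)$ on $P_2$, let $Y$ be the optimal face, and move $y$ to a relative interior point of $Y$. These points are computed from the faces alone, so their length stays polynomial.

The equality $G(x,y)=0$ is preserved. Each new face contains a relative interior point of the previous one, and therefore contains that whole face. After at most $n_1+n_2+2$ rounds nothing changes. Then

$$G(x+\xi,y+\xi')=\ell_1(\xi)+\ell_2(\xi')+{}^t\xi Q\xi',\qquad Q=C-\lambda D,$$

where the linear forms $\ell_1,\ell_2$ vanish on the direction spaces $X_0,Y_0$ of $X,Y$.

If $Q$ does not vanish on $X_0\times Y_0$, short steps of suitable signs along two basis vectors give a feasible point with $G<0$.

Otherwise let $\xi_\perp,\xi'_\perp$ be the components orthogonal to $X_0,Y_0$. Since $X,Y$ are the optimal faces of linear programs, there is $\kappa>0$ with $\ell_1(\xi)\ge\kappa|\xi_\perp|$ and $\ell_2(\xi')\ge\kappa|\xi'_\perp|$ for all feasible displacements. Moreover

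$$|{}^t\xi Q\xi'|\le\|Q\|\,\bigl(|\xi_\perp||\xi'|+|\xi||\xi'_\perp|\bigr).$$

Thus $G\ge0$ near $(x,y)$, which is a local minimum.

Couples of vertices and their values have polynomial length, so the values can be scaled and rounded to integers without changing their order. The procedure above is then the improvement step of a PLS problem. ∎

## 4 A polytope for a planar landscape

Let $N=2^{n+2}$ with $n\ge1$, and let $\Gamma=\{0,\dots,N\}^2$. Let $f:\Gamma\to\{0,\dots,2^B-1\}$ be given by a Boolean circuit. On each unit square of the grid, let $\hat f$ be the convex envelope of the four corner values. This defines a continuous function on $[0,N]^2$. Each unit square is divided by a diagonal into two triangles on which $\hat f$ is affine and interpolates $f$.

The construction uses a small power of two $\varepsilon\le2^{-B-2}$, fixed below, and $\eta=\varepsilon/8$. Put

$$q(t)=\frac{\eta^2}4-\operatorname{dist}\bigl(t,\eta(\mathbb Z+\tfrac12)\bigr)^2,\qquad g(s)=q(s_1)+q(s_2)+\varepsilon\hat f(s).$$

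The function $q$ is even, $\eta$-periodic and $\eta$-Lipschitz, with values in $[0,\eta^2/4]$. For $v\in\mathbb R^2$ let

$$M(v)=\min_{s\in[0,N]^2}\ |s-v|^2+g(s),$$

and let $\Pi(v)$ be the set of minimizers. If $v$ is within distance $\eta$ of the square, then $M(v)<1$, and so $|s-v|<1$ for all $s\in\Pi(v)$.

**Theorem 4.1** *One can compute in polynomial time such an $\varepsilon$, a polytope $P$ given by linear inequalities, and affine maps $u:P\to[0,N]^2$ and $w:P\to\mathbb R$ with the following properties.*

*(a) For every $s\in[0,N]^2$ there is $z_s\in P$ with $u(z_s)=s$ and $w(z_s)=|s|^2+g(s)$.*

*(b) Let $v$ be within distance $\eta$ of the square. The points $z_s$, $s\in\Pi(v)$, minimize $w-2v\cdot u$ on $P$, and every minimizer $z$ satisfies $u(z)\in\operatorname{conv}\Pi(v)$.*

We combine two known devices. One is the description of a polygon by repeated reflections, due to Ben-Tal & Nemirovski [5]; see also [14], and [10] for the parabola. The other is the linear relaxation of a circuit [7], whose errors are controlled by an exponentially small weight, as in Hrubeš [12].

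The reflections tell the circuit which unit square is near $v$. This information is unreliable close to a mirror. We therefore distribute the unit squares among sixteen families, and arrange that a family is never optimal where its information is unreliable.

**The folding system.** Let $h_1,\dots,h_J$ be the sequence

$$2^n,\ 2^{n-1},\dots,\ 2,\qquad\tfrac14,\ \tfrac18,\dots,\ \tfrac\eta2 .$$

Take variables $\tau_j,\omega_j$ for $0\le j\le J$, variables $t_j^+,t_j^-\ge0$ for $1\le j\le J$, and $\beta_j\in[0,1]$ for $1\le j\le n$. Impose

$$\begin{aligned}&\tau_{j-1}=t_j^+-t_j^-,\quad\tau_j=t_j^++t_j^--h_j,\quad\omega_{j-1}=\omega_j+2h_j\tau_j+h_j^2&&(1\le j\le J),\\&\beta_j\le t_j^+,\quad1-\beta_j\le t_j^-&&(1\le j\le n),\\&|\tau_J|\le\eta/2,\quad\omega_J=\eta^2/4.\end{aligned}\tag{4.1}$$

Since $|\tau_{j-1}|\le|\tau_j|+h_j$, the system is bounded, with $|\tau_n|\le\frac12$ and $|\tau_0|\le2^{n+1}-\frac32$.

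For $\beta\in\{0,1\}^n$, the equations $\tau_{j-1}=(2\beta_j-1)(\tau_j+h_j)$, $j\le n$, define an isometry $T_\beta:\tau_n\mapsto\tau_0$ of the line. The points $T_\beta(0)$ are the odd multiples of $2$ in $(-2^{n+1},2^{n+1})$.

**Proposition 4.2**

*(a) If $t\in T_\beta([-\frac12,\frac12])$ with $\beta\in\{0,1\}^n$, then (4.1) has a solution with this $\beta$, with $\tau_0=t$ and with $\omega_0=t^2+q(t)$.*

*(b) For each real $\nu$, put $\Lambda=\omega_0-2\nu\tau_0+\nu^2$. Either $\Lambda\ge1$ on all solutions of (4.1), or there is $\beta^*\in\{0,1\}^n$ such that every solution satisfies*

$$\Lambda\ge(t-\nu)^2+q(t)+2\|\beta-\beta^*\|_1,\qquad t=T_{\beta^*}(\tau_n).$$

**Proof** : (a) Take for $t_j^\pm$ the positive and negative parts of $\tau_{j-1}$. For $j\le n$ we have $|\tau_{j-1}|\ge\frac32$, with the sign prescribed by $\beta_j$, so the constraints on $\beta_j$ hold. The number $|\tau_J|$ is the distance from $\tau_n$ to $\eta(\mathbb Z+\frac12)$. Finally $\omega_j-\tau_j^2$ does not depend on $j$, and it equals $\eta^2/4-\tau_J^2=q(\tau_n)=q(t)$.

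(b) Put $\nu_0=\nu$, $\nu_j=|\nu_{j-1}|-h_j$ and $\Lambda_j=\omega_j-2\nu_j\tau_j+\nu_j^2$. Expanding gives

$$\Lambda_j=\omega_{j-1}-2|\nu_{j-1}|(t_j^++t_j^-)+\nu_{j-1}^2,$$

and hence

$$\Lambda_{j-1}-\Lambda_j=\begin{cases}4|\nu_{j-1}|\,t_j^-&\text{if }\nu_{j-1}\ge0,\\4|\nu_{j-1}|\,t_j^+&\text{if }\nu_{j-1}<0.\end{cases}\tag{4.2}$$

First use (4.2) only for $j>n$, with $\nu_n$ replaced by a point $c\in\eta(\mathbb Z+\frac12)\cap[-\frac12,\frac12]$ nearest to $\tau_n$. The folds send $c$ to $0$, so $\omega_n-2c\tau_n+c^2\ge\eta^2/4$. This says that $\omega_n\ge\tau_n^2+q(\tau_n)$. Returning to the given $\nu$, we get

$$\Lambda_0\ge\Lambda_n\ge(\tau_n-\nu_n)^2+q(\tau_n).$$

If $|\nu_n|>\frac32$, the first alternative holds.

Otherwise $|\nu_j|\le\frac32+h_{j+1}+\dots+h_n=h_j-\frac12$ for $1\le j\le n$, so that $|\nu_{j-1}|\ge\frac12$. Set $\beta_j^*=1$ if $\nu_{j-1}>0$ and $\beta_j^*=0$ otherwise. By (4.1) and (4.2), $\Lambda_{j-1}-\Lambda_j\ge2|\beta_j-\beta_j^*|$ for $j\le n$. Since $\nu=T_{\beta^*}(\nu_n)$, we have $|t-\nu|=|\tau_n-\nu_n|$. Also $q(t)=q(\tau_n)$, and the second alternative follows. ∎

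**Proof of Theorem 4.1** : Fix $a\in\{0,1,2,3\}^2$ and put $o_i=2^{n+1}-\frac32+a_i$. We define a polytope $P^a$.

Take two copies of (4.1), one for each coordinate. From now on $\tau_j\in\mathbb R^2$ and $\beta\in[0,1]^{2n}$ collect both copies, and $T_\beta$ acts coordinatewise. For Boolean $\beta$, the sets $o+T_\beta([-\frac12,\frac12]^2)$ are exactly the unit squares of the grid whose lower left corner is congruent to $a$ modulo $4$.

Add weights $\pi_\sigma\ge0$, indexed by $\sigma\in\{\pm\frac12\}^2$, with

$$\sum_\sigma\pi_\sigma=1,\qquad\sum_\sigma\pi_\sigma\sigma=\tau_n .$$

Build a circuit of NOR gates which, from a Boolean $\beta$, computes the binary digits $\chi_{\sigma,k}$, $0\le k<B$, of the four numbers $f(o+T_\beta(\sigma))$. Let $R$ bound its number of gates for all $a$, and set

$$\varepsilon=2^{-B-R-2}.$$

For a gate with input variables $\alpha',\alpha''$, introduce a variable $\alpha\ge0$ with

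$$1-\alpha'-\alpha''\le\alpha,\qquad\alpha\le1-\alpha',\qquad\alpha\le1-\alpha''.$$

Finally add variables $\zeta_{\sigma,k}\in[0,1]$ with $\zeta_{\sigma,k}\ge\pi_\sigma+\chi_{\sigma,k}-1$. On the resulting polytope $P^a$ put

$$u=o+\tau_0,\qquad e=\sum_{\sigma,k}2^k\zeta_{\sigma,k},\qquad w=\omega_0^{(1)}+\omega_0^{(2)}+2o\cdot\tau_0+|o|^2+\varepsilon e.$$

Let $P$ be Balas' formulation [4] of the union of the sixteen $P^a$. It has polynomial size, and its image under $(u,w)$ is the convex hull of the sixteen images.

For (a), choose $a$ and $\beta$ corresponding to a unit square that contains $s$. Use Proposition 4.2(a), weights $\pi$ attaining $\hat f(s)$, the true gate values, and $\zeta_{\sigma,k}=\pi_\sigma\chi_{\sigma,k}$.

For (b), we first show that for every $v\in\mathbb R^2$,

$$w-2v\cdot u+|v|^2\ge\min\{1,M(v)\}\quad\text{on }P.\tag{4.3}$$

It suffices to prove this on each $P^a$. There the left side is $\Lambda^{(1)}+\Lambda^{(2)}+\varepsilon e$, where $\Lambda^{(i)}$ is the quantity of Proposition 4.2(b) for $\nu=v_i-o_i$. All three terms are nonnegative, so we may assume that the second alternative holds in both coordinates. Put $s=o+T_{\beta^*}(\tau_n)$ and $\theta=\|\beta-\beta^*\|_1$. Then

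$$\Lambda^{(1)}+\Lambda^{(2)}\ge|s-v|^2+q(s_1)+q(s_2)+2\theta .$$

Compare each gate variable with its true value on the input $\beta^*$. The error at a gate is at most the sum of the errors at its two inputs, so every error is at most $2^R\theta$. If $\chi^*$ denotes the true outputs, then $\zeta_{\sigma,k}\ge\pi_\sigma\chi^*_{\sigma,k}-2^R\theta$. Therefore

$$\varepsilon e\ge\varepsilon\sum_\sigma\pi_\sigma f(o+T_{\beta^*}(\sigma))-\theta\ge\varepsilon\hat f(s)-\theta .$$

Adding the two estimates proves (4.3).

Now let $v$ be within distance $\eta$ of the square, so that $M<1$ near $v$. By (a) and (4.3), the minimum of $w-2v\cdot u$ is $M(v)-|v|^2$, and it is attained at $z_s$ for $s\in\Pi(v)$.

Let $z$ be any minimizer. Take $d\in\mathbb R^2$ and, for small $\rho>0$, a point $s_\rho\in\Pi(v+\rho d)$. Applying (4.3) at $v+\rho d$ gives

$$\begin{aligned}M(v)-|v|^2-2\rho\,d\cdot u(z)&\ge|s_\rho|^2+g(s_\rho)-2(v+\rho d)\cdot s_\rho\\&\ge M(v)-|v|^2-2\rho\,d\cdot s_\rho .\end{aligned}$$

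Thus $d\cdot u(z)\le d\cdot s_\rho$. As $\rho\to0$, the cluster points of $s_\rho$ lie in the compact set $\Pi(v)$. Since $d$ is arbitrary, $u(z)\in\operatorname{conv}\Pi(v)$. ∎

## 5 Hardness of local solutions

We first translate approximate fixed points of $\Pi$ into properties of $f$. Let $e_1,e_2$ be the unit vectors. A *grid minimum* is a point $p\in\Gamma$ none of whose neighbours $p\pm e_i\in\Gamma$ has a smaller value.

**Proposition 5.1**

*(a) Suppose that $f$ takes distinct values at the corners of each unit square. If $s\in\Pi(v)$ and $|s-v|\le\eta$, then $s$ is a grid minimum.*

*(b) For arbitrary $f$, suppose that $u\in\operatorname{conv}\Pi(v)$ and $|u-v|\le\eta$. If $u_i>0$, there are grid points $p,p+e_i$ within sup-distance $3$ of $u$ with $f(p+e_i)\le f(p)$. If $u_i<N$, there are such points with $f(p+e_i)\ge f(p)$.*

**Proof** : Let $s\in\Pi(v)$. Call a direction $d$ *steep* at $s$ if $\|d\|_\infty=1$ and, for small $\theta>0$, the point $s+\theta d$ lies in the square and $\hat f(s+\theta d)\le\hat f(s)-\theta$. For such a direction, the minimality of $s$ gives $2(s-v)\cdot d+2\eta-\varepsilon\ge0$, that is,

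$$(s-v)\cdot d\ge3\eta.\tag{5.1}$$

(a) Here (5.1) excludes every steep direction. Suppose $s\notin\Gamma$. Let $p$ be the best corner of a unit square containing $s$, and let $\pi_p$ be its weight in a combination attaining $\hat f(s)$. The corner values are distinct integers, so

$$\hat f(s)-f(p)\ge1-\pi_p\ge\|s-p\|_\infty>0 .$$

By convexity on the unit square, the direction towards $p$ is steep, a contradiction. So $s\in\Gamma$. The direction towards a better neighbour would also be steep, and therefore $s$ is a grid minimum.

(b) Suppose $u_i>0$ and choose $s\in\Pi(v)$ with $s_i\ge u_i$. Then $(s-v)\cdot(-e_i)\le\eta$, so $-e_i$ is not steep. For small $\theta$, the points $s-\theta e_i$ lie in one triangle on which $\hat f$ is affine. This triangle has a side $[p,p+e_i]$, and on it $\partial_i\hat f=f(p+e_i)-f(p)$. This integer is less than $1$, hence at most $0$. The bound on the distance follows from $|s-u|<1+\eta$. The case $u_i<N$ is symmetric. ∎

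**Proposition 5.2**

*(a) From an instance of (A) one can construct in polynomial time a function $f$, with distinct values at the corners of each unit square, such that the second coordinate of every grid minimum solves the instance.*

*(b) From an instance of (B) one can construct in polynomial time a function $f$ such that $u/N$ solves the instance whenever $u$ satisfies the conclusion of Proposition 5.1(b).*

**Proof** : (a) We use a simple form of the planar drawing in [8]. Extending $S$ by the identity, assume $N=2^{n+2}$. Call $j$ active if $S(j)>j$. Mark the grid point $(k,j)$ if $j$ is active and $j\le k\le S(j)$, or if $k$ is active and $j\le k$. Let $f_0(k,j)$ be $-(k+j)$ at marked points and $k+j$ elsewhere, and put

$$f(k,j)=4\bigl(f_0(k,j)+2N\bigr)+(k\bmod2)+2(j\bmod2).$$

The corner values are distinct modulo $4$, and a grid minimum $(k,j)$ of $f$ is also one of $f_0$.

The origin is marked, and any unmarked point is improved by a step towards the origin. So $(k,j)$ is marked, while neither $(k+1,j)$ nor $(k,j+1)$ is. In particular $j\le k$. If $k$ were active, then $(k,j+1)$ would be marked when $j<k$, and $(k+1,j)$ would be marked when $j=k$. Hence $k$ is not active, and so $j$ is active. Since $(k+1,j)$ is not marked, $k=S(j)$. Thus $j$ solves (A).

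(b) Take $N=2^{n+2}\ge(1+5L)/\delta$. Let $f(p)=\lfloor N^2h(p/N)\rfloor$, plus a constant that makes it nonnegative. If $f(p+e_i)\le f(p)$, the mean value theorem gives a point between $p/N$ and $(p+e_i)/N$ at which $\partial_ih<1/N$. When $p$ and $p+e_i$ are within sup-distance $3$ of $u$, it follows that

$$\partial_ih(u/N)\le(1+3\sqrt2\,L)/N\le\delta .$$

The lower bound is obtained in the same way. ∎

Two things now remain to be shown for each class of objectives. A stationary point must yield a point $u$ as in Proposition 5.1(b). A local minimum must yield a point at distance less than $\frac12$ from some $s$ as in Proposition 5.1(a), since rounding then recovers $s$.

**Proof of Theorem 1.1(ii)** : Membership in PLS is Proposition 3.2.

Choose a rational $\lambda_0$ with $\operatorname{rank}(C-\lambda_0D)\ge2$, and rational matrices $U,V$ with two columns such that ${}^tU(C-\lambda_0D)V=-2I$. Put $E=\frac12\,{}^tUDV$. We take two copies of the polytope $P$ of Theorem 4.1, as in Konno's passage from concave to bilinear problems [16]:

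$$P_1=\{(Uu(z),z):z\in P\},\qquad P_2=\{(Vu(z'),z'):z'\in P\},$$

$$\phi=\lambda_0K+w(z)+w(z')+{}^txCy,\qquad\psi=K+{}^txDy .$$

Write $u,w$ and $u',w'$ for the values at $z$ and $z'$. Then $F=\lambda_0+\mu$, where

$$\mu=\frac{w+w'-2u\cdot u'}{K+2\,{}^tuEu'} .$$

Put $\kappa=\eta/6$. We can compute $K$ of polynomial length such that $\psi>0$ and $2N\|\mu E\|\le\kappa$ on $P_1\times P_2$.

*Stationary couples.* Fix a stationary couple and its value of $\mu$. The associated function $G=\phi-(\lambda_0+\mu)\psi$ is

$$G=w+w'-2\,{}^tu(I+\mu E)u'-\mu K .$$

At our couple put $v=(I+\mu E)u'$ and $v'={}^t(I+\mu E)u$. Then $|v-u'|\le\kappa$ and $|v'-u|\le\kappa$. Stationarity and Theorem 4.1(b) give

$$u\in\operatorname{conv}\Pi(v),\qquad u'\in\operatorname{conv}\Pi(v').$$

Adding the inequalities that define $\Pi(v)$ and $\Pi(v')$, and taking convex combinations, we find

$$(s-s')\cdot(v-v')\ge0\qquad\text{for }s\in\operatorname{conv}\Pi(v),\ s'\in\operatorname{conv}\Pi(v').\tag{5.2}$$

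Take $s=u$ and $s'=u'$. Since $v-v'$ is within $2\kappa$ of $u'-u$, we obtain

$$|u-u'|\le2\kappa,\qquad|u-v|\le3\kappa,\qquad|u'-v'|\le3\kappa.\tag{5.3}$$

Thus Proposition 5.1(b) applies to $u$, and CLS-hardness follows from Proposition 5.2(b).

*Local minima.* Suppose in addition that the couple is a local minimum. We claim that $\Pi(v)$ has a point within $3\kappa$ of $u$, or $\Pi(v')$ has a point within $3\kappa$ of $u'$. Assume the contrary.

For $s\in\Pi(v)$ and $s'\in\Pi(v')$, move $z$ and $z'$ a fraction $\theta$ of the way towards $z_s$ and $z_{s'}$. By Theorem 4.1(b) the terms of first order vanish, and $G$ changes by $-2\theta^2\,b(s,s')$, where

$$b(s,s')={}^t(s-u)(I+\mu E)(s'-u').$$

Hence $b\le0$ on $\Pi(v)\times\Pi(v')$.

Write $u'$ as a combination of points of $\Pi(v')$ with positive weights. The corresponding average of $b(s,\cdot)$ is zero. So $b(s,s')=0$ for every $s\in\Pi(v)$ and every $s'$ in this combination. As $s'\ne u'$, the set $\Pi(v)$ lies on a line through $u$, with unit direction $d$. In the same way $\Pi(v')$ lies on a line through $u'$, with unit direction $d'$. Moreover ${}^td(I+\mu E)d'=0$, so $|d\cdot d'|\le\frac12$.

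By our assumption, $u\pm3\kappa d\in\operatorname{conv}\Pi(v)$ and $u'\pm3\kappa d'\in\operatorname{conv}\Pi(v')$. Now (5.2) and (5.3) give

$$\frac{3\kappa}{\sqrt2}\,|v-v'|\le3\kappa\bigl(|d\cdot(v-v')|+|d'\cdot(v-v')|\bigr)\le2\kappa\,|v-v'| .$$

Therefore $v=v'$. The set $\Pi(v)=\Pi(v')$ has at least two points and lies on two nonparallel lines, which is impossible. This proves the claim.

By (5.3), the point given by the claim satisfies the hypothesis of Proposition 5.1(a), with $v$ or with $v'$, and it lies within $5\kappa$ of $u$. For the function $f$ of Proposition 5.2(a), rounding $u$ thus gives a grid minimum. This proves PLS-hardness. ∎

**Proof of Theorem 1.2** : Let $H$ be the Hessian at $x^0$. Let $W\ge2N$ be an integer of polynomial length that bounds $|w|$ on $P$, and let $\rho>0$ be a small rational number. The implied constants below depend only on $\Phi$ and $x^0$.

Fix a rational $a_0$ with $\nabla\Phi(x^0)\cdot a_0=1$. Diagonalizing over $\mathbb Q$ and approximating two square roots, choose bounded rational vectors $a_1,a_2\in\nabla\Phi(x^0)^\perp$ with

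$${}^ta_1Ha_2=0,\qquad{}^ta_iHa_i=-2+O(\rho).$$

Add to $P$ the variables $x_1,\dots,x_k$, defined by

$$(x_1,\dots,x_k)=x^0+\rho^2w\,a_0+\rho(u_1a_1+u_2a_2).$$

On this polytope the objective equals $\Phi(x^0)+\rho^2\Psi(w,u)$ for a function $\Psi$. By Taylor's formula, the first and second derivatives of $\Psi$ differ from those of $w-|u|^2$ by $O(\rho W^2)$. Take $\rho=c\,\eta/W^4$, with a sufficiently small constant $c$.

A Kuhn–Tucker point minimizes the linearization of the objective at that point. Hence it minimizes $w-2v\cdot u$ on $P$, where

$$v=-\frac{\nabla_u\Psi}{2\,\partial_w\Psi},\qquad|v-u|\le\eta .$$

By Theorem 4.1(b), Proposition 5.1(b) applies to $u$. This gives CLS-hardness.

Suppose the point is a local minimum, and let $s\in\Pi(v)$. Along the segment towards $z_s$, the increments are $s-u$ for $u$ and $2v\cdot(s-u)$ for $w$. At the starting point, the first derivative of $\Psi$ along this segment is zero, and the second is

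$$\bigl(-2+O(\rho W^4)\bigr)\,|s-u|^2 .$$

It must be nonnegative, so $s=u$. Propositions 5.1(a) and 5.2(a) now give PLS-hardness. ∎

## 6 Examples

We end with four classical low rank problems. In each of them the $\ell_i$ are rational affine functions on a rational polytope.

**Corollary 6.1** *For each of the following objectives, finding a local minimum is PLS-hard and finding a Kuhn–Tucker point is CLS-hard:*

1. $\ell_1-\ell_2^2-\ell_3^2$;
2. $\ell_1\ell_2\ell_3$, *with all factors positive on the polytope*;
3. $\ell_1-1/\ell_2-1/\ell_3$, *with $\ell_2,\ell_3$ positive on the polytope*;
4. $-\ell_1^2-\ell_2^2-\ell_3^2$.

*For $\ell_1-\ell_2^2$, and for $\ell_1\ell_2$ with positive factors, a local minimum can be found in polynomial time.*

**Proof** : Apply Theorem 1.2 at the points $(0,0,0)$, $(1,1,1)$, $(0,1,1)$ and $(1,0,0)$ respectively. On the plane orthogonal to the gradient, the Hessian form is $-2(d_2^2+d_3^2)$ in cases 1, 3 and 4, and $-|d|^2$ in case 2. It is negative definite on that plane in each case.

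The proof of Proposition 3.1 uses only a solvable problem on each level set of one linear form, together with the conclusion of Proposition 2.1. For the last two objectives, fixing $\ell_2$ leaves a linear program. Both $\ell_1-\ell_2^2$ and $\log(\ell_1\ell_2)$ are concave, so they do not increase along the segment from a point to a vertex that minimizes their linearization at this point. Algorithm 1 therefore applies. ∎

With one square or two factors, global minimization is NP-hard [19, 22] but local minimization is polynomial. With one more square or factor, even a Kuhn–Tucker point cannot be found in polynomial time unless every problem in CLS can be solved in polynomial time.
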